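# ON THE EXACT ASYMPTOTICS OF THE DEFICIENCY BETWEEN PRODUCT EXPERIMENTS WITH A FINITE PARAMETER SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal E$ and $\mathcal F$ be experiments with the same finite parameter set. Under a moment and a nondegeneracy condition we determine the deficiency $\delta(\mathcal E^k,\mathcal F^k)$ up to a factor $1+o(1)$. The conditions hold for almost all pairs of normal shift experiments whose deficiency is not superexponentially small. The answer has the form $Ck^{-\kappa}e^{-k\rho}$, where $\kappa$ can be irrational and negative. We also find the limiting ratio of the gap in Shannon capacity to the deficiency with respect to complete information.

## 1 Introduction

The deficiency $\delta(\mathcal E,\mathcal F)$ of L. Le Cam [9] is the smallest error with which $\mathcal F$ can be imitated by processing the outcome of $\mathcal E$. It can rarely be computed. For products of experiments with $n$ parameters, two extreme situations are well understood.

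In the first, $\mathcal F$ is the experiment $\mathcal M_a$ with complete information. E. Torgersen [14], building on H. Chernoff [4], showed that the exponential rate is then that of the worst pair of parameters. J. Krob and H. v. Weizsäcker [8] proved that many information functionals, among them the Shannon capacity, share this rate (see also [12]). They view their subject as the large deviations of conical measures, and they end by asking for a finer comparison of capacity and deficiency.

In the second, $\delta(\mathcal E^k,\mathcal F^k)=0$ for large $k$. Up to boundary cases this is characterized by inequalities between Hellinger transforms, in [11] for $n=2$ and in [6], [7] for general $n$. Between the extremes, exponential error trade-offs for $n=2$ are given in [10]. They rest on the reduction of dichotomies to testing problems, which is not available for $n\ge3$.

We prove that

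$$\delta(\mathcal E^k,\mathcal F^k)\sim C\,k^{-\kappa}e^{-k\rho}$$

for every $n$, and we identify $\rho$, $\kappa$ and $C$. In the theorem of Bahadur and Ranga Rao [2] and its multivariate versions, the power of $k$ is half a dimension. Here it also contains a Lagrange multiplier. For instance, let $0<b<1$, let $\mathcal E$ consist of the standard normal laws centred at $(0,0)$, $(2,0)$, $(-3-2b,b)$, and let $\mathcal F$ consist of those centred at $0$, $1$, $3+2b$. On each pair of parameters $\mathcal E$ is more informative than $\mathcal F$. Nevertheless

$$\delta(\mathcal E^k,\mathcal F^k)\sim\frac{3\,(18\pi k)^{b/3}}{(3+2b)\sqrt{1-b/6}}\;\exp\Big(-\frac{5k}{8}(3+2b)^2\Big).\tag{1}$$

The main step is to centre the loss function of an arbitrary decision problem at its medians. This splits the problem into $n+1$ problems with nonnegative integrands, to which large deviation estimates apply. As in Laplace's method, we assume a single nondegenerate dominating point. We do not treat ties, lattice distributions, or dominating points on the edge of the range of bounded likelihood ratios.

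Section 2 defines the dominating point and a limit problem. Section 3 provides auxiliary estimates, and Section 4 localizes the deficiency. The main results are in Section 5.

**Notations.** Let $\Theta=\{1,\dots,n\}$, and let $\mathcal E=\{P_j\}$ and $\mathcal F=\{Q_j\}$ live on standard Borel spaces. We put

$$\delta(\mathcal E,\mathcal F)=\inf_K\max_j\sup_B|P_jK(B)-Q_j(B)|,$$

where $K$ runs over Markov kernels, and $\delta_k=\delta(\mathcal E^k,\mathcal F^k)$. The density vectors of $\mathcal E^k$ and $\mathcal F^k$ are $p$ and $q$. We omit the dominating measure from integrals and also write $P_j,Q_j$ for the product measures. Relative entropy is $D(\cdot\|\cdot)$. For a vector $x$, $x_S$ is its restriction to $S$, $|x|$ its maximum norm, and $\operatorname{osc}x=\max x_j-\min x_j$. The unit vectors are $e_j$, and $\mathbf 1=\sum e_j$. The positive constants $C,\theta$ may change from line to line, and $k$ is always large.

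Let $\mathcal G_0$ and $\mathcal G_i$ $(i\in\Theta)$ consist of the functions

$$z\mapsto\min_d\sum_jw_j(d)z_j\qquad\text{and}\qquad z\mapsto\max_d\Big(w_i(d)z_i-\sum_{j\ne i}w_j(d)z_j\Big)^+$$

on $\mathbb R^n_+$, where $d$ runs over a finite set and $0\le w_j\le\lambda_j$ for some prior $\lambda$. The randomization criterion ([9], [15]) states that

$$\delta_k=\sup_{f\in\mathcal G_0}\Big(\int f(p)-\int f(q)\Big).\tag{2}$$

Linear functions cancel in (2). Hence the difference is at most $\delta_k\sum\lambda_j$ for every concave, positively homogeneous $f$ whose slope in $z_j$ stays in an interval of length $\lambda_j$.

## 2 Obstructions

The following is assumed throughout.

**Assumption A** Within each experiment the measures are mutually absolutely continuous, and the likelihood ratios have moments of all orders. The $P_j$ are distinct.

For $\alpha\in\mathbb R^n$ with $\sum\alpha_j=1$ put

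$$h(\alpha)=-\log\int\prod dP_j^{\alpha_j},\qquad dR_\alpha=e^{h(\alpha)}\prod dP_j^{\alpha_j},\qquad u(\alpha)=\big(D(R_\alpha\|P_j)\big)_{j\in\Theta}.$$

Then $\langle\alpha',u(\alpha)\rangle=h(\alpha')+D(R_\alpha\|R_{\alpha'})$, so $u(\alpha)$ represents the tangent plane of the concave function $h$ at $\alpha$. For $x\in\mathbb R^S$ let

$$\Phi_{\mathcal E}(x)=\sup\{\langle\alpha,x\rangle+h(\alpha):\operatorname{supp}\alpha\subset S\}.$$

The corresponding objects for $\mathcal F$ are $g$, $R'_\alpha$, $v(\alpha)$ and $\Phi_{\mathcal F}$.

Let $A_0$ be the simplex of priors, and let $A_i=\{\alpha:\sum\alpha_j=1,\ \alpha_j\le0\text{ for }j\ne i\}$. These are the parameter ranges used in [6]. For $S\subset\Theta$ and $\iota\in\{0\}\cup S$ put

$$U^\iota_S(\mathcal E)=\{y\in\mathbb R^S:\langle\alpha,y\rangle\ge h(\alpha)\text{ for all }\alpha\in A_\iota\text{ supported in }S\}.$$

**Definition 2.1** *An* **obstruction of kind** $0$ *on $S$ is a point $y\in U^0_S(\mathcal E)\setminus\operatorname{int}U^0_S(\mathcal F)$ with positive coordinates. An* **obstruction of kind** $i\in S$ *is a point $y\in U^i_S(\mathcal F)\setminus\operatorname{int}U^i_S(\mathcal E)$ with $y\ge0$ and $y_i>0$. The* **level** *of $y$ is $\max y_j$, and $\rho$ is the infimum of the levels of all obstructions.*

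Kind $0$ describes an overlap of the $P_j$, of sizes $e^{-ky_j}$, for which the $Q_j$ have no room to spare. Kind $i$ describes a test of $i$ against the other parameters which $\mathcal F^k$ allows and $\mathcal E^k$ cannot improve on.

**Remark 2.2** Suppose that $|h|\ge c|g|$ with $c>1$ on the part of $A_\iota$ supported in $S$. Then there is no obstruction of kind $\iota$ on $S$. For $\iota=0$ this holds because $y\in U^0_S(\mathcal E)$ implies $y/c\in U^0_S(\mathcal F)$. For $\iota=i$ and $y\in U^i_S(\mathcal F)$ we have $\langle\alpha,y\rangle-h(\alpha)\ge(1-1/c)|h(\alpha)|\ge\theta|\alpha-e_i|$, and at $e_i$ the left side is $y_i>0$.

**Assumption B** There are $\iota$ and $\alpha\in A_\iota$ with support $S$, $|S|\ge2$, such that $u=u(\alpha)$ has positive coordinates and the following hold.

(B1) Every obstruction of level $\rho$ is of kind $\iota$, is defined on a superset of $S$, and agrees with $u$ on $S$.

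(B2) $D(P_j\|P_l)>\min(\rho,D(Q_j\|Q_l))$ for all $j\ne l$.

(B3) $\mathcal E$ is nonlattice on $S$: for $i\in S$ the characteristic function of $(\log dP_j/dP_i)_{j\in S\setminus i}$ has modulus less than one off the origin.

(B4) One of two cases occurs.

*Free case.* We have $\iota=0$, $u_j=\rho$ on $S$, and $u_{S'}\notin U^0_{S'}(\mathcal F)$ for $S'=S\cup\{l:u_l<\rho\}$.

*Crossing case.* There are $\beta\in A_\iota$ with support $T\subset S$ and a number $a$ such that

$$\gamma=a\alpha+(1-a)\beta$$

is a probability vector with support $J\subsetneq S$. Put $W=S\setminus J$ and $v=v(\beta)$. If $\iota=0$, then $a>1$ and $T=S$. If $\iota\neq0$, then $a<0$ and $\iota\in W$. Moreover

$$u_j=\rho\ \text{ on }J,\quad u_j<\rho\ \text{ on }W,\quad v_j=u_j\ \text{ on }T,\quad v_j>\rho\ \text{ on }S\setminus T,\quad u_l>\min(\rho,v_l)\ \text{ off }S.\tag{3}$$

Finally, $\mathcal F$ is nonlattice on $T$, and the matrix $\Lambda$ defined below is positive definite.

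Condition (B4) is the strict form of the Lagrange conditions for minimizing the level; see Theorem 5.2.

For the rest of this section consider the crossing case, and write $\alpha(W)=\sum_W\alpha_j$. Since $\gamma$ vanishes on $W$, we have $W\subset T$, and $\alpha(W),\beta(W)$ are distinct positive numbers. Fix $i\in W$, with $i=\iota$ if $\iota\ne0$. For small $\zeta\in\mathbb R^{W\setminus i}$ and $\tau\in\mathbb R$ define $x=x(\zeta,\tau)$ near $-u_S$ and $r=r(\zeta,\tau)$ by

$$x_j=-r\quad(j\in J),\qquad x_j-x_i=u_i-u_j+\zeta_j\quad(j\in W\setminus i),$$
$$\Phi_{\mathcal E}(x)=-(|S|-1)\tau,\qquad\Phi_{\mathcal F}(x_T)=-(|T|-1)\tau.$$

The gradients of the two functions at $-u_S$ are $\alpha$ and $\beta$. So the Jacobian in $(r,x_i)$ is $\pm(\alpha(W)-\beta(W))\ne0$, and the solution is smooth. At the origin

$$dr=-\langle\gamma,dx\rangle=\big(a(|S|-1)+(1-a)(|T|-1)\big)\,d\tau.\tag{4}$$

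The matrix $\Lambda$ is the Hessian of $r(\cdot,0)$ at $0$. If $|W|=1$, we put $\det\Lambda=1$.

Let $\sigma=1$ if $\iota=0$, and $\sigma=-1$ otherwise. Let $\mathcal K$ consist of the functions $\varphi\ge0$ on $\mathbb R^J_+$ such that $\sigma\varphi$ is concave and $0\le\sigma\partial_j\varphi\le\lambda_j$ for some prior $\lambda$. We write $\varphi[t]=\varphi((e^{t_j})_j)$, where arguments with no corresponding coordinate in $t$ are set to zero.

**Definition 2.3** *For $c,c'>0$ consider the densities $ce^{-\langle\alpha,t\rangle}$ on $\mathbb R^J$ and $c'e^{-\langle\beta,t\rangle}$ on $\mathbb R^{J\cap T}$. Call them $\mu,\nu$ if $\sigma=1$, and $\nu,\mu$ if $\sigma=-1$. The value of the* **limit problem** *is*

$$V(c,c')=\sup\Big\{\int\varphi\mu-\int\varphi\nu:\ \varphi\in\mathcal K,\ \int\varphi\nu<\infty\Big\},\qquad V=V(1,1).$$

*Here $\int\varphi\mu=\int\varphi[t]\mu(t)\,dt$, and an integral over $\mathbb R^\emptyset$ is an evaluation.*

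**Example 2.4** Let $J=\{j\}$. The admissible $\varphi$ are subprobability mixtures of the functions $\min(s,b)$, respectively $(b-s)^+$. Maximizing over $b$ gives

$$V=\frac{|\alpha_j|^{-a}\,|\beta_j|^{a-1}\,|\alpha_j-\beta_j|}{(1-\alpha_j)(1-\beta_j)}\quad\text{if }j\in T,\qquad V=\frac{|\alpha_j|^{1-a}}{1-\alpha_j}\quad\text{if }j\notin T.$$

## 3 Some auxiliary estimates

Call $y\in\mathbb R^n$ a *profile* of $\mathcal E$ if $\Phi_{\mathcal E}(-y)=0$, and put

$$N_\eta(y)=\{\operatorname{osc}(k^{-1}\log p+y)<\eta\}.$$

For $\mathcal F$ we write $N'_\eta(y)$. By Cramér's theorem ([5], Theorem 2.2.30), the class of $k^{-1}\log p$ in $\mathbb R^n/\mathbb R\mathbf 1$ obeys a large deviation principle under $P_j$. The rate function has compact level sets, and its value at the class of $-y$ is $y_j$. Thus for every $\varepsilon>0$ and all small $\eta$,

$$e^{-k(y_j+\varepsilon)}\le P_j(N_\eta(y))\le e^{-k(y_j-\varepsilon)}.\tag{5}$$

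A profile satisfies $\langle\alpha,y\rangle\ge h(\alpha)$ for all $\alpha$. Since $h$ is differentiable, equality forces $y=u(\alpha)$. In particular $y_j=0$ only for $y=u(e_j)$.

**Lemma 3.1** *a) If $y\in\operatorname{int}U^0_S(\mathcal F)$, then $\int\min_{j\in S}e^{ky_j}q_j\ge e^{\theta k}$ for some $\theta>0$.*

*b) If $y\in\operatorname{int}U^i_\Theta(\mathcal E)$, there are $\theta>0$ and tests $\psi$ with $P_i\psi=e^{-k(y_i-\theta)}$ and $P_j\psi\le e^{-ky_j}$ for $j\ne i$.*

Proof: b) The set $\mathcal D=\{y:\Phi_{\mathcal E}(-y)\le0\}\subset\mathbb R^n_+$ is convex, and $\inf_{\mathcal D}\langle\alpha,\cdot\rangle=h(\alpha)$. By separation, $U^i_\Theta(\mathcal E)$ is the closure of the sum of $\mathcal D$ and the cone generated by $\mathbf 1$ and the $-e_j$, $j\ne i$. (For a separating functional $\alpha$ with sum zero, use $e_i+t\alpha$ with $t\to\infty$.) For an interior point $y$ there is therefore a profile $y'$ with $y'_i<y_i$ and $y'_j-y'_i>y_j-y_i$ for $j\neq i$. By (5), a suitable multiple of the indicator of $N_\eta(y')$ is the required test.

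a) The same argument with the cone $\mathbb R^S_+$ gives a profile $y'$ of $\mathcal F$ with $y'_j<y_j$ on $S$. Integrate over $N'_\eta(y')$. *q.e.d.*

Now let $\alpha$ have support $S$, let $\mathcal E$ be nonlattice on $S$, and put $u=u(\alpha)$. Let $\Sigma_{\mathcal E}$ be the covariance matrix of $(\log dP_j/dP_i)_{j\in S\setminus i}$ under $R_\alpha$, and put $c_{\mathcal E}=\det(2\pi\Sigma_{\mathcal E})^{-1/2}$. For $x$ near $-u_S$, define $c_{\mathcal E}(x)$ in the same way with $\nabla\Phi_{\mathcal E}(x)$ in place of $\alpha$. Put

$$m_{\mathcal E}(x)=c_{\mathcal E}(x/k)\,k^{-(|S|-1)/2}e^{-k\Phi_{\mathcal E}(x/k)},\qquad\Omega_\eta=\{x:\operatorname{osc}(x/k+u_S)\le\eta\}.$$

We integrate over $\Omega_\eta$ modulo $\mathbb R\mathbf 1$, in the coordinates $x_j-x_i$. The same notation is used for $\mathcal F$, $\beta$ and $T$.

**Lemma 3.2** *For every small $\eta>0$ there is $\eta'>0$ such that*

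$$(1-o(1))\int_{\Omega_{\eta'}}G(e^x)m_{\mathcal E}(x)\,dx\le\int_{N_\eta(u)}G(p_S)\le(1+o(1))\int_{\Omega_{2\eta}}G(e^x)m_{\mathcal E}(x)\,dx,$$

*uniformly over all positively homogeneous $G\ge0$ on $\mathbb R^S_+$ which are monotone in each coordinate.*

Proof: We use the local limit theorem for large deviations of nonlattice sums ([13], [3]). For fixed $\Delta>0$, and uniformly over cubes $B\subset\Omega_{2\eta}$ of side $\Delta$, it gives

$$P_i(\log p_S\in B)=(1+O(\Delta)+o(1))\int_Be^{x_i}m_{\mathcal E}(x)\,dx.$$

For $B\subset\Omega_{2\eta'}$ with small $\eta'$, this remains true after intersection with $N_\eta(u)$. Indeed, under the tilted measure centred at $B$ the complement of $N_\eta(u)$ has exponentially small probability.

Let $s$ be the vector of signs of monotonicity of $G$. For $x,x'\in B$, normalized by $x_i=x_i'=0$, the value $G(e^{x'})$ lies between $G(e^{x-\Delta s})$ and $G(e^{x+\Delta s})$. A shift by $\Delta s$ changes $m_{\mathcal E}$ by a factor $1+O(\Delta)$. Sum over the cubes and let $\Delta\to0$. *q.e.d.*

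Suppose in particular that $\alpha\in A_0$ and $u_S=\rho\mathbf 1$. Let $G$ be a fixed function as in the lemma with $G(e^y)\le Ce^{\langle\alpha,y\rangle-\theta\operatorname{osc}y}$. The complement of $N_\eta(u)$ contributes at most $Ce^{-k\rho}R^k_\alpha(N_\eta(u)^c)$. Substituting $x=y-ku_S$, we get

$$\int G(p_S)\sim c_{\mathcal E}\,k^{-(|S|-1)/2}e^{-k\rho}\int G(e^y)e^{-\langle\alpha,y\rangle}dy.\tag{6}$$

**Lemma 3.3** *The limit problem has the following properties.*

*a) There are $\eta_0,\theta,C>0$ such that the following holds for every $R\ge1$. Suppose $\tilde\mu\le\mu e^{\eta_0(1+|t|)}$ for $|t|\le R$, and $\tilde\nu\ge\nu e^{-\eta_0(1+|t|)}$ for $|t|\le CR$. Then for all $\varphi\in\mathcal K$ and $|t|\le R$,*

$$\varphi[t]\,\tilde\mu(t)\le Ce^{-\theta|t|}\Big(1+\int_{|t'|\le CR}\varphi\tilde\nu\Big).$$

*b) For all $L,\varepsilon>0$ there is $L'$ such that $\int_{|t|\le L}\varphi\mu-\int_{|t|\le L'}\varphi\nu\le V(c,c')+\varepsilon$ on $\mathcal K$.*

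*c) $V(c,c')=c^a(c')^{1-a}V$, and $0<V<\infty$.*

*d) The supremum may be restricted to $\varphi$ bounded by a multiple of $\min(1,\min_js_j)$ if $\sigma=1$, and to compactly supported $\varphi$ if $\sigma=-1$. For these, $\varphi\mu$ and $\varphi\nu$ decay exponentially in $|t|$.*

Proof: a) For each $t$ we find $t'$ with $|t'|\le C|t|$ and

$$\varphi[t]\mu(t)\le Ce^{-\theta|t|}\big(1+\varphi[t']\nu(t')\big).\tag{7}$$

This suffices. By monotonicity $\varphi\ge\varphi[t']$ on a unit cube with vertex $t'$, and for small $\eta_0$ the perturbations are absorbed by $e^{-\theta|t|/2}$.

Let $\sigma=1$ and put $y_j=t_j-\langle\alpha,t\rangle$ for $j\in J$. The map $t\mapsto y$ is invertible because $\alpha(J)\ne1$. By compactness, either $\langle\gamma,y\rangle\ge\theta|t|$, or $y_j\le-\theta|t|$ for some $j$. In the first case take $t'=t$ and use $\langle\gamma,y\rangle=(a-1)\langle\alpha-\beta,t\rangle$. In the second take $t'=t-C|t|e_j$. Then $\varphi[t]\le\varphi[t']+e^{t_j}$ and $e^{t_j}\mu(t)=ce^{y_j}$. Also $\mu(t)/\nu(t')\le Ce^{-|t|}$ for large $C$, because $\beta_j>0$.

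Let $\sigma=-1$. Put $b=\langle\beta,t\rangle$ and $t''_j=\max(t_j,b)$ for $j\in J$, where $t_j=-\infty$ off $T$. Then $\langle\beta,t''\rangle\le b\le\langle\gamma,t''\rangle$, and so

$$|a|\langle\alpha,t''\rangle=(1+|a|)\langle\beta,t''\rangle-\langle\gamma,t''\rangle\le|a|b.$$

Equality forces $t=b\mathbf 1$, hence $t=0$. Thus $\langle\alpha,t''\rangle\le b-2\theta|t|$. For small $\theta'$ the point $t'_j=\max(t_j,b-\theta'|t|)$ still satisfies $\langle\alpha,t'\rangle\le b-\theta|t|$. Moreover $\varphi[t]\le\varphi[t']+e^{b-\theta'|t|}$. This gives (7).

b) The functions in $\mathcal K$ are uniformly Lipschitz, and $\nu$ has infinite mass. So for large $L'$ the difference is negative unless $\varphi(0)\le C$. If the claim failed for all $L'$, the Arzelà–Ascoli theorem would give $\varphi\in\mathcal K$ with $\int_{|t|\le L}\varphi\mu-\int\varphi\nu\ge V(c,c')+\varepsilon$, which is impossible.

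d) Let $\int\varphi\nu<\infty$. If $\sigma=1$, then $\varphi$ vanishes on the coordinate hyperplanes, and we approximate it from below by $\min(\varphi,C)$. If $\sigma=-1$, then the decreasing Lipschitz function $\varphi$ tends to zero at infinity, and we use $(\varphi-\varepsilon)^+$. The decay follows from the signs of $\alpha$ and $\beta$, together with $\alpha(J),\beta(J)<1$.

c) Replacing $\varphi$ by $b\varphi(\cdot/b)$ multiplies the integrals belonging to $\alpha$ and $\beta$ by $b^{\alpha(W)}$ and $b^{\beta(W)}$. Choose $b$ with $cb^{\alpha(W)}=c'b^{\beta(W)}$. Since $\gamma(W)=0$, this common value is $c^a(c')^{1-a}$. As the two exponents differ, rescaling any nonzero $\varphi$ from d) shows that $V>0$.

By a), $\int_{|t|>L}\varphi\mu\le\frac12(1+\int\varphi\nu)$ for some $L$. The argument in b) shows that $\int_{|t|\le L}\varphi\mu-\frac12\int\varphi\nu$ is bounded above. Hence $V<\infty$. *q.e.d.*

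## 4 Localization

The integrals in (2) may be of order one while their difference is exponentially small. The next result removes this cancellation. For $\iota\ne0$, let $q^\sharp$ be $q$ with the coordinate $q_\iota$ multiplied by $1+1/k$.

**Proposition 4.1** *Assume B. For all small $\eta,\eta_1>0$ there is $\theta>0$ such that $\delta_k-e^{-k(\rho+\theta)}$ is at most*

$$\sup_{f\in\mathcal G_0}\Big(\int_{N_\eta(u)}f(p)-(1-\tfrac1k)\int f(q)\Big)\qquad\text{if }\iota=0,$$

$$\sup_{f\in\mathcal G_\iota}\Big(\int_{N'_\eta(v)}f(q^\sharp)-(1-\tfrac1k)\int_{N_{\eta_1}(u)}f(p)\Big)\qquad\text{if }\iota\ne0.$$

*In the free case it is also at most $\max_\lambda\int\min_{j\in S}\lambda_jp_j$, the maximum being over priors.*

Proof: *Splitting.* Take $f\in\mathcal G_0$, and let $d$ be a rule attaining the minimum in $f(q)$. Let $m_j$ be a $Q_j$-median of $w_j(d)$. From now on write $w_j$ for the random variable $w_j(d)-m_j$. Then

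$$|w_j|\le\lambda_j,\qquad Q_j(w_j<0)\le\tfrac12\le Q_j(w_j\le0).$$

Taking extrema over the finitely many values of $w$, define

$$f_0(z)=\min\sum_jw_j^+z_j,\qquad f_i(z)=\max\Big(w_i^-z_i-\sum_{j\ne i}w_j^+z_j\Big)^+,\qquad f^*=\max_{i\in\Theta}f_i.$$

The function $f(z)-\langle m,z\rangle$ is at most $f_0(z)$. It is also at most $-f_i(z)$ whenever $f_i(z)>0$. Hence it is at most $f_0-f^*$. With $M=\sum_j\int w_j^+dQ_j$ we obtain

$$\int f(p)-\int f(q)\le\int f_0(p)-\int f^*(p)-M+\sum_i\int w_i^-dQ_i.\tag{8}$$

Note that $\int f_0(q)\le M$. Call a term *negligible* if it is at most

$$e^{-\theta k}\Big(M+\int f^*(p)+e^{-k\rho}\Big),$$

with $\theta>0$ and the threshold for $k$ independent of $f$.

*Typical observations.* Let $X_i=N_\varepsilon(u(e_i))$ and $Y_i=N'_\varepsilon(v(e_i))$. Then $P_i(X_i)\to1$ and $Q_i(Y_i)\to1$. For small $\varepsilon$ the $X_i$ are disjoint from each other and from $N_{\eta_1}(u)$. For $j\neq i$,

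$$P_j(X_i)\int_{Y_i}w_j^+dQ_i\le e^{-k(D(P_i\|P_j)-\varepsilon)}\min\big(1,\,e^{k(D(Q_i\|Q_j)+\varepsilon)}M\big).\tag{9}$$

By (B2) this is negligible for small $\varepsilon$.

Average the inequality $f_0(z)\le\sum w_j^+z_j$ with respect to $Q_i$ over $Y_i\cap\{w_i\le0\}$, a set of mass at least $1/3$. By (9), $\int_{X_i}f_0(p)$ is negligible.

The set $B=Y_i\cap\{w_i<0\}$ has $Q_i$-mass at most $1/2$. Therefore

$$\tfrac12f_i(z)\ge\int_B\Big(w_i^-z_i-\sum_{j\ne i}w_j^+z_j\Big)dQ_i.$$

Put $z=p$, integrate over $X_i$ and use (9) again. This gives

$$\int_{Y_i}w_i^-dQ_i\le\tfrac23\int_{X_i}f^*(p)+\text{a negligible term}.\tag{10}$$

*Other profiles of $\mathcal E$.* Let $y$ be a positive profile for which $I=\{j:y_j\le\rho\}$ is nonempty. If $y_I$ is an obstruction of kind $0$, then (B1) gives $\iota=0$ and $y_S=u_S$. In that case $\langle\alpha,y\rangle=h(\alpha)$, so $y=u$.

Otherwise $y_I\in\operatorname{int}U^0_I(\mathcal F)$. Let $z_j=e^{-ky_j}$ on $I$ and $z_j=0$ elsewhere. Since $f_0(q)\ge f_0(z)\min_Ie^{ky_j}q_j$, Lemma 3.1a) gives $f_0(z)\le e^{-\theta k}M$. Jensen's inequality and (5) show, for a sufficiently narrow $N=N_{\eta'}(y)$, that

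$$\int_Nf_0(p)\le f_0\big((P_j(N))_j\big)\le e^{\varepsilon k}\Big(f_0(z)+\sum_{j\notin I}e^{-ky_j}\Big).\tag{11}$$

Here $\varepsilon$ can be made as small as we wish, so this term is negligible.

*Other profiles of $\mathcal F$.* Let $y$ be a profile of $\mathcal F$ with $0<y_i\le\rho$, and put $y'_j=\min(y_j,\rho)$. Then $y'\in U^i_\Theta(\mathcal F)$. If $y'$ is an obstruction of kind $i$, then $\iota=i$, $y=u$ on $W$, and $y\ge u$ on $J$. Since $\beta\le0$ on $J$, we get $\langle\beta,y\rangle\le g(\beta)$, so $y=v$.

Otherwise let $\psi$ be the test which Lemma 3.1b) gives for $y'$. By convexity $f_i((P_j\psi)_j)\le\int f^*(p)$, and hence

$$w_i^-\,P_i\psi\le\int f^*(p)+\sum_{j\ne i}w_j^+\,P_j\psi.$$

Integrate with respect to $Q_i$ over a narrow $N'=N'_{\eta'}(y)$. This yields

$$\int_{N'}w_i^-dQ_i\le e^{-k(\theta-\varepsilon)}\Big(\int f^*(p)+\sum_{j\ne i}e^{-ky'_j}\min(1,e^{ky_j}M)\Big),$$

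which is negligible.

*Conclusion.* The classes with rate at most $\rho$ form a compact set. After the neighbourhoods of the typical and the exceptional profiles are removed, finitely many of the neighbourhoods just found cover it. What remains has probability at most $e^{-k(\rho+\theta)}$. So, up to negligible terms, the following holds.

- The integral $\int f_0(p)$ is at most $\int_{N_\eta(u)}f_0(p)$ if $\iota=0$, and it vanishes otherwise.
- By (10), $\sum_i\int w_i^-dQ_i$ is at most $\frac23\int_{\bigcup X_i}f^*(p)$, plus $\int_{N'_\eta(v)}w_\iota^-dQ_\iota$ if $\iota\ne0$.

By the definition of $f_\iota$, the last integral is at most $\int_{N'_\eta(v)}f_\iota(q^\sharp)+M/(1+1/k)$. Insert these bounds in (8). A fraction of order $1/k$ of the terms $-M$ and $-\int f^*(p)$ absorbs their contribution to the negligible terms. This proves the first two bounds.

In the free case use

$$f_0(z)\le\min_{j\in S}\lambda_jz_j+\sum_{j\in S}f_0(z-z_je_j).$$

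By (B1), no obstruction of level $\rho$ omits an index $j\in S$. So (11), with $y=u$ and $I\setminus\{j\}$ in place of $I$, shows that each term of the sum has a negligible integral over $N_\eta(u)$. *q.e.d.*

**Remark 4.2** Suppose there is no obstruction and (B2) holds with $\rho=\infty$. The proof then applies with any positive number in place of $\rho$ and with no exceptional profile. So $\delta_k$ decays faster than every exponential.

## 5 Exact asymptotics

**Theorem 5.1** *Assume A and B.*

*a) In the free case,*

$$\delta(\mathcal E^k,\mathcal F^k)\sim\frac{\prod_{j\in S}\alpha_j^{\alpha_j-1}}{\sqrt{\det\Sigma_{\mathcal E}}}\,(2\pi k)^{-(|S|-1)/2}\,e^{-k\rho}.$$

*b) In the crossing case, with $\kappa=\frac12\big(a|J|+(1-a)|J\cap T|\big)$,*

$$\delta(\mathcal E^k,\mathcal F^k)\sim\frac{V}{\sqrt{\det\Lambda\,(\det\Sigma_{\mathcal E})^a(\det\Sigma_{\mathcal F})^{1-a}}}\,(2\pi k)^{-\kappa}\,e^{-k\rho}.$$

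Proof: a) For $G(z)=\min_S\lambda_jz_j$, the integral on the right of (6) equals $\prod_S\lambda_j^{\alpha_j}/\alpha_j$. After normalization, convergence in (6) is uniform in $\lambda$, because the functions are monotone in $\lambda$ and the limit is continuous. The maximum over priors is at $\lambda=\alpha$. Proposition 4.1 now gives the upper bound.

For the lower bound take

$$f(z)=\min\Big(\min_{j\in S}\alpha_jz_j,\ \min_{l\in S'\setminus S}e^{k(u_l-\rho+\eta)}z_l\Big)$$

with small $\eta$. Its maximal slopes sum to $1+o(1)$. On $N_\eta(u)$ the first minimum is the smaller one, so $\int f(p)$ has the asserted asymptotics. Choose $\beta\in A_0$, supported in $S'$, with $\langle\beta,u\rangle<g(\beta)$. Bounding the minimum by the geometric mean with weights $\beta$ gives

$$\int f(q)\le e^{-k(\rho-\eta+g(\beta)-\langle\beta,u\rangle)},$$

which is exponentially smaller.

b) *Slices.* Put $\tau=(\log k)/(2k)$. On $\Omega_\eta$ use the coordinates $\xi\in\mathbb R^{W\setminus i}$ and $t\in\mathbb R^J$ given by

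$$x=k\,x(\xi/k,\tau)+t.$$

For $\mathcal F$ keep only the coordinates in $T$. The Jacobian is one. The definition of $x(\zeta,\tau)$ cancels the powers of $k$ in $m_{\mathcal E}$ and $m_{\mathcal F}$. So for $|\xi|,|t|\le\eta k$,

$$m_{\mathcal E}=c_{\mathcal E}\,e^{-\langle\alpha,t\rangle+O(\eta)(1+|t|)},\qquad m_{\mathcal F}=c_{\mathcal F}\,e^{-\langle\beta,t\rangle+O(\eta)(1+|t|)}.\tag{12}$$

Let $\mu,\nu$ be as in Definition 2.3, with $c=c_{\mathcal E}$ and $c'=c_{\mathcal F}$. Let $\tilde\mu,\tilde\nu$ be the corresponding densities in (12). For a homogeneous $G$, and with $r=r(\xi/k,\tau)$, we have

$$G(e^x)=e^{-kr}\varphi_\xi[t],\qquad\text{where}\quad\varphi_\xi(s)=e^{kr}G\big(e^{-kr}s,\ e^{kx_W(\xi/k,\tau)}\big).$$

By (4) and Laplace's method, for every small $\eta$,

$$\int_{|\xi|\le\eta k}e^{-kr(\xi/k,\tau)}d\xi\sim I_k:=\frac{(2\pi k)^{(|W|-1)/2}}{\sqrt{\det\Lambda}}\;k^{-(a(|S|-1)+(1-a)(|T|-1))/2}\,e^{-k\rho}.\tag{13}$$

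In view of Lemma 3.3c), the assertion is that $\delta_k\sim V(c_{\mathcal E},c_{\mathcal F})I_k$.

*Upper bound.* We first remove the coordinates outside $S$. By (3) we can choose $y_l$ with $\min(\rho,v_l)<y_l<u_l$ for $l\notin S$. Put $b_l=e^{-k(y_l-u_i)}$, and for $f\in\mathcal G_\iota$ put

$$G(z_S)=f\big(z_S,(b_lz_i)_{l\notin S}\big).$$

This function is monotone in each coordinate, and every $\varphi_\xi$ belongs to $\mathcal K$.

Fix a small $\eta_1$. On $N_{\eta_1}(u)$ we have $p_l\le b_lp_i$, hence $\sigma f(p)\le\sigma G(p_S)$. For each $l\notin S$, either $q_l\ge2b_lq_i$ on $N'_{\eta_1}(v)$, or $b_lQ_i(N'_{\eta_1}(v))\le e^{-k(\rho+\theta)}$. So on $N'_{\eta_1}(v)$, up to an error with integral $O(e^{-k(\rho+\theta)})$,

$$f(q)\ge G(q_S)\ \text{ if }\sigma=1,\qquad f(q^\sharp)\le G(q^\sharp_T,0)\ \text{ if }\sigma=-1.$$

Now combine Proposition 4.1 and Lemma 3.2. The shift from $q$ to $q^\sharp$ changes $m_{\mathcal F}$ only by a factor $1+O(1/k)$. For every $\varepsilon>0$ and all $\eta$ much smaller than $\eta_1$ we obtain

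$$\delta_k\le(1+o(1))\,I_k\,\sup_{|\xi|\le2\eta k}\ \sup_{\varphi\in\mathcal K}\Big(\int_{|t|\le R}\varphi\tilde\mu-(1-\varepsilon)\int_{|t|\le CR}\varphi\tilde\nu\Big)+o(I_k).$$

Here $R$ is a fixed multiple of $\eta k$, and $C$ is the constant of Lemma 3.3a).

By that lemma there is $L$, independent of $\eta$, such that the part $|t|>L$ of the first integral is at most $\varepsilon(1+\int_{|t|\le CR}\varphi\tilde\nu)$. Choose $L'$ by Lemma 3.3b) for the densities $(1+\varepsilon)\mu$ and $(1-3\varepsilon)\nu$. For sufficiently small $\eta$, (12) shows that the bracket is at most

$$\varepsilon+(1+\varepsilon)\int_{|t|\le L}\varphi\mu-(1-3\varepsilon)\int_{|t|\le L'}\varphi\nu\ \le\ V(c_{\mathcal E},c_{\mathcal F})+O(\varepsilon).$$

This proves the upper bound.

*Lower bound.* Fix $\varphi$ as in Lemma 3.3d). We construct one decision problem which equals $\varphi$ on all relevant slices. For $z\in(0,\infty)^W$ put $\zeta_j(z)=k^{-1}\log(z_j/z_i)+u_j-u_i$. On the convex cone $\mathcal C_{2\eta}=\{|\zeta(z)|\le2\eta\}$ define

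$$\omega(z)=z_i\,e^{k\chi(\zeta(z))},\qquad\chi(\zeta)=-r(\zeta,\tau)-x_i(\zeta,\tau).$$

Thus $\omega$ is homogeneous and $\omega(e^{kx_W(\zeta,\tau)})=e^{-kr(\zeta,\tau)}$. For $j,l\in W\setminus i$,

$$z_jz_l\,\partial_j\partial_l\omega/\omega=\chi_j\chi_l-\delta_{jl}\chi_j+O(1/k),\qquad\text{where }\chi_j=\partial\chi/\partial\zeta_j.$$

At the origin, the relations $dr=0$ and $\langle\alpha,dx\rangle=0$ for fixed $\tau$ give $\chi_j=\alpha_j/\alpha(W)$. If $\sigma=1$, these numbers are positive with sum less than one, so the matrix is negative definite. If $\sigma=-1$, they are negative, so the matrix is positive definite. Hence $\sigma\omega$ is concave on $\mathcal C_{2\eta}$ for small $\eta$. The tangent linear forms of $\omega$ have coefficients with the signs of $\alpha_j$ and moduli $e^{k(u_j-\rho+O(|\zeta|)+o(1))}$. By (3) these are exponentially small.

Let $\eta'$ be much smaller than $\eta$, and define $\tilde\omega$ on $\mathbb R^W_+$ as follows.

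- If $\sigma=1$, take the minimum of the tangent forms at points of $\mathcal C_{2\eta}$ and of the forms $e^{k(u_j-\rho+\eta')}z_j$, $j\in W$.
- If $\sigma=-1$, take the maximum of $0$ and the tangent forms at points of $\mathcal C_{\eta'}$.

In both cases $\sigma\tilde\omega$ is concave, $\tilde\omega\le\omega$ on $\mathcal C_{2\eta}$, and $\tilde\omega=\omega$ on $\mathcal C_{\eta''}$ for small $\eta''$. Put

$$G(z)=\tilde\omega(z_W)\,\varphi\big(z_J/\tilde\omega(z_W)\big),$$

with $G=0$ where $\tilde\omega=0$. The function $w\varphi(s/w)$ is increasing and Lipschitz in $w$, and its product with $\sigma$ is jointly concave. So $\sigma G$ is concave, and the lengths of its slope intervals sum to at most $1+o(1)$. By (2),

$$(1+o(1))\,\delta_k\ge\sigma\Big(\int G(p_S)-\int G(q_S)\Big).$$

Consider the term with the positive sign. If $\sigma=-1$, replace $q_S$ by $(q_T,0)$ on $N'_\eta(v)$. This costs $o(I_k)$, since $v_j>\rho$ on $S\setminus T$. We have $\varphi_\xi=\varphi$ for $|\xi|\le\eta''k$. Apply Lemma 3.2, (12) and (13) on $|t|\le L$, and then let $\eta''\to0$ and $L\to\infty$. The term is at least $(\int\varphi\mu-o(1))I_k$.

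For the subtracted term use $\varphi_\xi\le\varphi$ for $|\xi|\le2\eta k$. The part over $N'_\eta(v)$, respectively $N_\eta(u)$, is at most

$$(1+o(1))\,I_k\int\varphi\nu\,e^{C\eta(1+|t|)}.$$

It remains to bound the part over the complement. Put $\hat z_j=e^{ku_j}z_j$. If $\sigma=1$, then

$$G(z)\le Ce^{-k(\rho-\eta')}\min_S\hat z_j\le Ce^{-k(\rho-\eta')}\prod\hat z_j^{\beta_j}.$$

If $\sigma=-1$, then $G(z)\le e^{-k(\rho-C\eta')}\hat z_i$, and $G(z)=0$ unless $\hat z_j\le e^{Ck\eta'}\hat z_i$ for all $j\in S$. Hence $G(z)\le e^{-k(\rho-C\eta')}\prod\hat z_j^{\alpha_j}$.

Evaluated at $q$, respectively $p$, these products are the densities of $(R'_\beta)^k$ and $R_\alpha^k$. Under these measures the complement has probability at most $e^{-\theta k}$, where $\theta$ depends on $\eta$ but not on $\eta'$. For small $\eta'$ it therefore contributes $o(I_k)$.

Letting $\eta\to0$ gives $\liminf\delta_k/I_k\ge\int\varphi\mu-\int\varphi\nu$. Now take the supremum over $\varphi$. *q.e.d.*

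Next we show that Assumption B is the generic situation for normal shifts. Let $\mathcal E$ and $\mathcal F$ consist of normal laws with identity covariance and affinely independent means. They are determined by the matrices $D,D'$ of squared distances between the means, which range over an open cone. We have

$$h(\alpha)=\tfrac14\langle\alpha,D\alpha\rangle,\qquad u(\alpha)=\tfrac12D\alpha-h(\alpha)\mathbf 1.$$

**Theorem 5.2** *For Lebesgue almost all $(D,D')$, either Assumption B holds or $\delta(\mathcal E^k,\mathcal F^k)$ decays faster than every exponential.*

Proof: We may assume that the numbers $D_{jl},D'_{jl}$, $j<l$, are all distinct. If $D_{jl}<D'_{jl}$, then $(D_{jl}/8,D_{jl}/8)$ is an obstruction of kind $0$. This implies (B2). By Remark 4.2 we may assume $\rho<\infty$. The nonlattice conditions, and the positivity of $u(\alpha)$ for $\alpha$ not a unit vector, follow from affine independence.

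By Remark 2.2, an obstruction $y$ of kind $0$ involves a pair with $D_{jl}<D'_{jl}$. Its level is at least $D_{jl}/8$. So if its level is $\rho$, then $y_j=y_l=D_{jl}/8=\rho$. This is the free case with $\alpha=(e_j+e_l)/2$.

Now consider kind $i$. Then $U^i_S(\mathcal E)=\{y:y_i\ge\Psi(y)\}$, where

$$\Psi(y)=\max_{s\ge0}\Big(\sum_js_j(y_j-y_i)+h\big(e_i+\sum_js_j(e_i-e_j)\big)\Big)$$

and $j$ runs over $S\setminus i$. The maximizer is unique and $\Psi$ is continuously differentiable. It vanishes exactly when $y_j-y_i\le D_{ij}/2$ for all $j$. Define $\Psi'$ likewise for $\mathcal F$. The obstructions are the $y\ge0$ with $y_i>0$ and $\Psi'(y)\le y_i\le\Psi(y)$.

Along obstructions with levels tending to $\rho$, the coordinate $y_i$ cannot tend to zero. Otherwise a limit point would satisfy $y_j\le\min(\rho,D'_{ij}/2)<D_{ij}/2$, and $\Psi$ would vanish nearby. Hence the infimum $\rho$ is attained.

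Let $y$ be of kind $i$ and level $\rho$. Restrict it to a minimal $S$ on which it is still an obstruction. Then $|S|\ge3$, because on a pair we would have $D_{ij}<D'_{ij}$ and a level above $D_{ij}/2$.

We have $y_i=\Psi(y)$, since otherwise $(1-\varepsilon)y$ would be an obstruction. Let $\alpha$ be the vector attaining the maximum. By minimality its support is $S$, so $y=u(\alpha)_S$. Also $y_i=\Psi'(y)$, since otherwise $y-\varepsilon\mathbf 1$ would be an obstruction. Let $\beta$, with support $T$, attain this maximum. Then $y\le v(\beta)$ on $S$, with equality on $T$.

If $\alpha\ne\beta$, the Kuhn–Tucker conditions give $\gamma=a\alpha+(1-a)\beta$ with $a\le0$, where $\gamma$ is a probability vector supported on $\{j:y_j=\rho\}$. Since $y_i>0$, we have $\beta\notin A_0$ and $y_i<\rho$. So $a<0$ and $i\in W$.

Finally, suppose that $u_l(\alpha)<t<\min(\rho,v_l(\beta))$ for some $l\notin S$. Then $(y,t)$ lies in $U^i_{S\cup l}(\mathcal F)$. It does not lie in $U^i_{S\cup l}(\mathcal E)$, as one sees by moving $\alpha$ in the direction $e_i-e_l$. Shrinking it would lower the level. Thus, if $\alpha\ne\beta$, (3) holds with weak inequalities.

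It remains to exclude degeneracies. For $|S|\ge3$ the linear map $D\mapsto u(\alpha)$ is onto $\mathbb R^n$, because $c_j\alpha_l+c_l\alpha_j=0$ for all $j\ne l$ forces $c=0$. The map $D'\mapsto(v_j(\beta))_{j\ne i}$ is also onto. For $|T|\ge3$ the reason is the same, and for $T=\{i,j\}$ one uses $v_j=\beta_i^2D'_{ij}/2$ and varies $D'_{il}$ for $l\notin T$.

For fixed $i,S,T,J$, the quadruples $(\alpha,\beta,a,\rho)$ with $\gamma_W=0$ form a manifold of dimension $|J|+|T|$. This is also the number of equations in (3). By Sard's theorem, for almost all $(D,D')$ all solutions are regular, and none turns an inequality in (3) into an equality. Likewise $\alpha=\beta$ does not occur, since it imposes $|S|$ equations on $|S|-1$ unknowns.

Along the surface $x(\zeta,0)$, define $a$ by $\gamma(W)=0$. Then $\langle\gamma,dx\rangle=0$ gives $\nabla_\zeta r=\gamma_{W\setminus i}$. So regularity means that $\Lambda$ is invertible. The points $-x(\zeta,0)$ are obstructions of level $r(\zeta,0)\ge\rho$, so $\Lambda$ is positive definite.

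The regular solutions lie on countably many smooth branches, along which $\partial\rho/\partial D_{jl}=\frac12a\alpha_j\alpha_l$. This gradient determines $\alpha$, and it differs from the gradient of every $D_{jl}/8$. The points where two smooth functions agree but their gradients differ form a null set. So (B1) holds almost everywhere. *q.e.d.*

The question at the end of [8] concerns $\mathcal F=\mathcal M_a$. For a single worst pair it requires only (6). For constellations in normal noise, the factor $\pi$ below was found in [1].

**Corollary 5.3** *Let $\mathcal E$ satisfy A. Suppose that exactly one pair of parameters, say $\{1,2\}$, has the smallest Chernoff information, and that $\mathcal E$ is nonlattice on it. Let $t$ minimize $\int dP_1^tdP_2^{1-t}$. Then the Shannon capacity $C(\mathcal E^k)$ satisfies*

$$\lim_{k\to\infty}\frac{\log n-C(\mathcal E^k)}{\delta(\mathcal E^k,\mathcal M_a)}=\frac{\pi}{n\,t^t(1-t)^{1-t}\sin\pi t}.$$

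Proof: Put $f(z)=\sum_jz_j\log(\sum_lz_l/z_j)$ and $b(z)=\sum z_j-\max z_j$, and write $H_f(\lambda)=\int f((\lambda_jp_j)_j)$. Each of $f$ and $b$ lies between its restriction to $\{1,2\}$ and the sum of its restrictions to all pairs. The other pairs contribute exponentially less.

We have $f(s,1)=\int_0^\infty\min(s,y)\frac{dy}{y(1+y)}$ and $\int_0^\infty\frac{y^{-t}}{1+y}dy=\frac\pi{\sin\pi t}$. So (6) gives

$$H_b(\lambda)\sim\frac{\lambda_1^t\lambda_2^{1-t}}{t(1-t)}\,c_{\mathcal E}\,k^{-1/2}e^{-k\rho},\qquad H_f(\lambda)\sim\frac{\pi}{\sin\pi t}H_b(\lambda),$$

where $\rho$ is the Chernoff information of the pair. The deficiency is $\max_\lambda H_b(\lambda)$, which is evaluated as in Theorem 5.1a).

As in the proof of [8], Theorem 5.5, $\log n-C(\mathcal E^k)$ lies between the values of $H_f$ at the optimal prior and at the uniform prior. The entropy of the optimal prior tends to $\log n$, so that prior tends to the uniform one. Since $H_f$ is increasing and homogeneous, the two values are asymptotically equal. *q.e.d.*

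**Example.** We verify (1). Put $c=3+2b$. All distances between means are larger in $\mathcal E$ than in $\mathcal F$. So are all entries of the Gram matrices of the differences taken from the second mean, or from the third. This gives (B2), and by Remark 2.2 every obstruction is of kind $1$ on $\Theta$.

Write $y_1=s^2/2$ with $s>0$, and $x_j=y_j-y_1$. The point $y$ lies in $U^1_\Theta(\mathcal F)$ if and only if $x_2\le s+\frac12$ and $x_3\le cs+c^2/2$. It lies in $U^1_\Theta(\mathcal E)$ if and only if some $m\in\mathbb R^2$ of Euclidean length at most $s$ satisfies

$$x_2\le2m_1+2,\qquad x_3\le-cm_1+bm_2+(c^2+b^2)/2.$$

If the second inequality is strict and $m_1<s$, then $y$ is an interior point.

For $s\le\frac12$ the choice $m=(-s,0)$ excludes an obstruction. For $s>\frac12$ take $m=(\ell,\sqrt{s^2-\ell^2})$ with $\ell=(s-\frac32)/2$. An obstruction must then satisfy

$$y_3\ge\tfrac58c^2+2\ell^2-b\big(s-\sqrt{s^2-\ell^2}\big)\ge\tfrac58c^2+2(1-b)\ell^2.\tag{14}$$

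The level $\frac58c^2$ thus requires $s=\frac32$. It also requires $x_2=2$, since otherwise $m$ could be rotated. Hence $u=(\frac98,\frac{25}8,\frac58c^2)$ is the only minimal obstruction. It belongs to the crossing case, with

$$\alpha_2=-\frac{3c}{4b},\quad\alpha_3=-\frac3{2b},\quad\beta=\big(\tfrac52,-\tfrac32,0\big),\quad a=-\frac{2b}3,\quad\gamma=e_3,\quad v_3=\tfrac12\big(c+\tfrac32\big)^2>\rho.$$

The middle expression in (14) is $r(\frac32-s,0)$, so $\Lambda=1-b/6$. Further $\det\Sigma_{\mathcal E}=4b^2$ and $\Sigma_{\mathcal F}=1$, and Example 2.4 gives $V=\frac3c(\frac3{2b})^{2b/3}$. Since $J\cap T=\emptyset$, we have $\kappa=-b/3$, and Theorem 5.1 yields (1).

## References

[1] A. Alvarado, F. Brännström, E. Agrell and T. Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. *IEEE Trans. Inform. Theory*, 60:1061–1076, 2014.

[2] R.R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027, 1960.

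[3] A.A. Borovkov and A.A. Mogul'skii. Integro-local limit theorems including large deviations for sums of random vectors. I. *Theory Probab. Appl.*, 43:1–12, 1999.

[4] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications.* Second edition, Springer, New York, 1998.

[6] M.U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel. Matrix majorization in large samples. arXiv:2301.07353, 2023.

[7] E. Haapasalo. Multivariate majorization of continuous statistical experiments. arXiv:2606.31296, 2026.

[8] J. Krob and H. v. Weizsäcker. On the rate of information gain in experiments with a finite parameter set. *Statistics & Decisions*, 15, 1997.

[9] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35:1419–1455, 1964.

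[10] P. Lipka-Bartosik, C.T. Chubb, J.M. Renes, M. Tomamichel and K. Korzekwa. Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics. arXiv:2303.05524, 2023.

[11] X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89:475–506, 2021.

[12] V.A. Rameshwar and N. Weinberger. Information rates over multi-view channels. arXiv:2405.07264, 2024.

[13] C. Stone. On local and ratio limit theorems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 2, 217–224, 1967.

[14] E.N. Torgersen. Measures of information based on comparison with total information and with total ignorance. *Ann. Statist.*, 9:638–657, 1981.

[15] E.N. Torgersen. *Comparison of Statistical Experiments.* Cambridge University Press, Cambridge, 1991.
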